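# Short landmarks reveal the whole topic posterior to linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under anchor word or rank conditions on a topic model, contrastive embeddings built from $d$-word landmarks are known to represent posterior means of degree-$d$ polynomials linearly. We prove that in every topic model, such landmarks approximately represent the posterior mean of every square-integrable function. For $m$-word documents and a topic matrix of rank $r$, the relative mean absolute error is at most $\exp(17r-d^2/(40m))$. Together with a lower bound, this shows that the worst-case landmark length needed for accuracy $\delta$ is $\Theta\big(\min\{m,\sqrt{m(r+\log(1/\delta))}\}\big)$, with absolute constants. For sampled full-length landmarks and an imperfect contrastive predictor, we also obtain a tight error bound that involves no condition number.

## 1 Introduction

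A classifier trained to decide whether two pieces of text come from the same document has to learn something about their subject matter. Tosh, Krishnamurthy and Hsu (2020) made this precise for topic models. They embed a document by recording the classifier's odds against a fixed list of *landmark* documents. Their main theorem assumes that each of the $K$ topics has an anchor word and that the prior gives mass to the interior of the simplex. It provides $\binom{K+d}{d}$ landmarks of length at most $d$ for which the posterior mean of every degree-$d$ polynomial is linear in the embedding.

Many natural labels are far from polynomial. The identity of the dominant topic, for example, is a discontinuous function of the topic proportions. One can approximate such a target by polynomials, but the degree needed then depends on the target and the prior, and has no uniform bound.

In this work, we show that the target needs no regularity. A document of $m$ words carries limited information about its topic proportions, and landmarks of length about $\sqrt m$ already expose nearly all of it to a linear model. This holds for every topic matrix and every prior, and we determine the necessary length up to an absolute constant.

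### 1.1 Related work

The closest result is that of Luo et al. (2023, Theorem 4.1). They replace anchor words by linear independence of the topics and use $K^d$ landmarks, still for polynomials of degree $d$. We use their observation that the length-$d$ documents together determine all moments of order $d$. Tosh et al. (2021) analyze sampled landmarks for general two-view data. Their guarantee allows general labels, but includes a redundancy term that remains however many landmarks are used.

The interpretation of the contrastive odds as a positive semidefinite kernel is developed by Johnson et al. (2023) and Zhai et al. (2024). Li et al. (2026) bound the contrastive loss of low-dimensional scores by a spectral tail, and obtain rates by assuming that this tail decays. We make no spectral assumption.

Square-root savings in degree are classical in one variable (Newman and Rivlin, 1976). Related tradeoffs appear for binomial mixtures (Vinayak et al., 2019) and for Gaussian mixtures on the line (Ma et al., 2024). Our upper bound is in the tradition of the Bernstein–Walsh–Siciak theorem (Siciak, 1962), where $L^2$ methods are an established tool (see Magnússon et al., 2023). The difficulty here is to obtain a prefactor $e^{O(r)}$ that is independent of the document length, the vocabulary and the geometry of the topics.

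### 1.2 Overview of results

Sections 2 and 3 describe the model and the landmark embedding.

In Section 4, we prove our main result, Theorem 1. It contains the earlier representation theorems, removes their hypotheses on the model, and extends them to all square-integrable targets. Theorem 2 shows that the resulting landmark length is optimal up to a constant. It also shows that when $m\ge r$, no embedding of any kind improves on the resulting worst-case dimension by more than a factor $e^{O(r)}$.

In Section 5, we turn to $M$ sampled landmarks and a predictor with excess contrastive loss $\varepsilon$. In the single topic case, the downstream error is $O(\sqrt{K/M}+(K^2\varepsilon)^{1/6})$, however rare or similar the topics are. Both terms are necessary.

## 2 Setup

Let $O\in\mathbb R^{V\times K}$ be a matrix whose columns are distributions over $V$ words, and let $r\le K$ be its rank. Topic proportions $w$ are drawn from an arbitrary prior on the simplex. Given $w$, words are drawn independently from $Ow$. For a document $x$ of length $m\ge1$, write
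$$\mathbb P(x\mid w)=\prod_{i=1}^m(Ow)_{x_i},\qquad \mu_m(x)=\mathbb E\,\mathbb P(x\mid w).$$
We consider only documents of positive probability.

Let $L^2$ be the space of square-integrable functions of $w$, with inner product $\langle h,h'\rangle=\mathbb E[h(w)h'(w)]$ and norm $\|h\|$. For $h\in L^2$, we want to predict the posterior mean $\eta_h(x)=\mathbb E[h(w)\mid x]$. We measure the quality of an embedding $\phi$ by
$$\operatorname{err}_m(\phi,h)=\min_\theta\ \mathbb E_{x\sim\mu_m}\big|\theta^\top\phi(x)-\eta_h(x)\big|.$$

This quantity controls the usual supervised risks. Suppose a label in $[-1,1]$ depends on the document only through $w$ and has conditional mean $h(w)$. Clipping the linear predictor to $[-1,1]$ gives excess squared loss at most $2\operatorname{err}_m$. For labels in $\{\pm1\}$, taking its sign gives excess classification error at most $\operatorname{err}_m$.

## 3 Contrastive learning algorithm

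We study the procedure of Tosh et al. (2020). A positive pair $(x,l)$ consists of $m$ words and $d$ words generated from a common $w$. A negative pair uses two independent draws of $w$. Let $\mathcal D_c$ be the equal mixture of the two, with labels $1$ and $0$ respectively. The learner fits a predictor to these labels under squared loss.

The optimal predictor $f^\star$ has odds
$$g^\star(x,l)=\frac{f^\star(x,l)}{1-f^\star(x,l)}=\frac{\mathbb E[\mathbb P(x\mid w)\mathbb P(l\mid w)]}{\mu_m(x)\mu_d(l)}.$$
Given landmarks $l_1,\dots,l_M$, the oracle embedding is $g^\star(x,l_{1:M})=(g^\star(x,l_i))_{i\le M}$.

Define the normalized likelihood $\psi_x(w)=\mathbb P(x\mid w)/\mu_{|x|}(x)$. By Bayes' rule,
$$g^\star(x,l)=\langle\psi_x,\psi_l\rangle,\qquad \eta_h(x)=\langle\psi_x,h\rangle. \tag{1}$$

## 4 Recovering topic structure

This section concerns the oracle embedding. We first identify what it represents exactly, and then bound what it misses.

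### 4.1 The polynomial case

Let $\mathcal P_d\subset L^2$ be the space of polynomials of degree at most $d$ in the entries of $Ow$. If $r=K$, and in particular if there are anchor words, this is the space of all polynomials of degree at most $d$ in $w$.

**Lemma 1.** *The functions $\psi_l$ with $|l|=d$ span $\mathcal P_d$, and $\dim\mathcal P_d\le\binom{r+d-1}{d}$.*

*Proof.* The entries of $Ow$ sum to one, so $\mathcal P_d$ is spanned by the monomials of degree exactly $d$. Each of these either vanishes almost surely or is a multiple of some $\psi_l$. The dimension bound holds because $Ow$ lies in an affine space of dimension $r-1$. ∎

Call $l_1,\dots,l_M$ a *landmark basis of length $d$* if they have length $d$ and $\psi_{l_1},\dots,\psi_{l_M}$ form a basis of $\mathcal P_d$. By (1), these are exactly the column bases of the Gram matrix $(g^\star(l,l'))_{|l|=|l'|=d}$. They can therefore be recognized without knowing the topics.

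### 4.2 The general setting

To go beyond polynomials, we approximate the statistics of a document in place of the target. The expectation of a bounded statistic of $m$ words is a polynomial of degree $m$. The next lemma says that it is always close to a polynomial of degree $O(\sqrt{mr})$.

**Lemma 2.** *Let $\chi$ be a function of $m$ words with values in $[-1,1]$, and let $u(w)=\mathbb E[\chi(x)\mid w]$. For every $d\ge1$,*
$$\operatorname{dist}_{L^2}(u,\mathcal P_d)\le\exp\Big(17r-\frac{d^2}{40m}\Big).$$

The full proof is in Appendix A.1. The idea is that on a suitable complex neighborhood of width $\tau$, the function $u$ is bounded by $e^{m\tau^2/2}$. An extension theorem turns this into an approximation error of order $e^{m\tau^2/2-\tau d/4}$, and we take $\tau$ proportional to $d/m$. A weight adapted to the prior keeps the prefactor at $e^{O(r)}$.

**Theorem 1.** *Fix any topic model, any $d\ge1$, and any landmark basis $l_1,\dots,l_M$ of length $d$, so that $M\le\binom{r+d-1}{d}$. For every $h\in L^2$ there is a vector $\theta\in\mathbb R^M$ with the following properties.*

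*(a) If $h\in\mathcal P_d$ or $|x|\le d$, then $\theta^\top g^\star(x,l_{1:M})=\mathbb E[h(w)\mid x]$.*

*(b) For every document length $m$,*
$$\mathbb E_{x\sim\mu_m}\Big|\theta^\top g^\star(x,l_{1:M})-\mathbb E[h(w)\mid x]\Big|\ \le\ \operatorname{dist}_{L^2}(h,\mathcal P_d)\cdot\min\Big\{1,\ \exp\Big(17r-\frac{d^2}{40m}\Big)\Big\}.$$

Part (a) is elementary and recovers the theorems of Tosh et al. (2020) and Luo et al. (2023) on the existence of suitable landmarks. The main content is the second factor in (b). Polynomial approximation of $h$ gives only the first factor, which may decay arbitrarily slowly in $d$. The second decays at a rate independent of $h$, the prior, and the conditioning of $O$.

*Proof of Theorem 1.* Let $q=\sum_i\theta_i\psi_{l_i}$ be the orthogonal projection of $h$ onto $\mathcal P_d$. By (1),
$$\theta^\top g^\star(x,l_{1:M})-\eta_h(x)=\langle\psi_x,q-h\rangle.$$
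This vanishes if $h\in\mathcal P_d$ or $\psi_x\in\mathcal P_d$, which proves (a).

For (b), let $\chi(x)$ be the sign of $\langle\psi_x,q-h\rangle$, and let $u(w)=\mathbb E[\chi(x)\mid w]$. Since $q-h$ is orthogonal to $\mathcal P_d$,
$$\sum_x\mu_m(x)\,|\langle\psi_x,q-h\rangle|=\langle u,q-h\rangle\le\operatorname{dist}(u,\mathcal P_d)\,\|q-h\|.$$
Now apply Lemma 2 and the bound $\|u\|\le1$. ∎

### 4.3 Optimality

For an accuracy $\delta\in(0,1)$, define
$$d_\star=\min\Big\{m,\ \sqrt{m\,(r+\log(1/\delta))}\Big\}.$$
By Theorem 1, landmarks of length $\min\{m,\lceil27d_\star\rceil\}$ achieve $\operatorname{err}_m\le\delta\|h\|$ for all $h$ at once. When $m\ge r$, their number is at most $(Cd_\star/r)^{r-1}$ for an absolute constant $C$. Both bounds are tight up to the values of the constants.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $r\ge2$, $m\ge1$ and $\delta\in(0,1/16)$. Call an embedding $\phi$ accurate if $\operatorname{err}_m(\phi,h)\le\delta$ whenever $|h|\le1$.*

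*(a) In some model with $r$ topics and anchor words, every accurate embedding has dimension at least $(cd_\star/r)^{r-1}$.*

*(b) In some such model, every accurate oracle landmark embedding uses a landmark of length at least $cd_\star$.*

The proof is in Appendix A.2. For fixed $r$ and $\delta$, the optimal dimension is thus $\Theta(m^{(r-1)/2})$. In comparison, representing all targets exactly takes dimension $\dim\mathcal P_m$, because the kernel of $h\mapsto\eta_h$ is $\mathcal P_m^\perp$. That dimension is $\Theta(m^{r-1})$ when the prior has a density.

The choice of absolute error matters. Appendix A.5 shows that an unclipped mean squared error that is small relative to $\|h\|^2$ can require landmarks of length $\Omega(m)$, even with two topics.

## 5 Error analysis

We now split documents into equal halves, so that $d=m$, and write $\mu=\mu_m$. Suppose a learned predictor $\hat f$ with values in $[0,1]$ satisfies
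$$\mathbb E_{\mathcal D_c}(\hat f-f^\star)^2\le\varepsilon,\qquad 0<\varepsilon\le1. \tag{2}$$

The error bound of Tosh et al. (2020) carries a factor $\sigma_{\min}^{-2}(1-f_{\max})^{-4}$. Here $\sigma_{\min}$ is a normalized singular value of the landmark likelihood matrix, and $f_{\max}$ bounds the predictions. This factor diverges when two topics approach each other or when a topic becomes rare.

We need only a number $S\ge\mathbb E_{x\sim\mu}\,g^\star(x,x)$, and such a number is available without knowing $O$ or the prior. Indeed, with suprema taken over the support of the prior,
$$\mathbb E\,g^\star(x,x)=\sum_x\frac{\mathbb E\,\mathbb P(x\mid w)^2}{\mu(x)}\le\sum_x\sup_w\mathbb P(x\mid w)\le\sum_{z\in[K]^m}\sup_w\prod_{i=1}^m w_{z_i}.$$
In the single topic case, where $w$ is always a vertex, we may take $S=K$. In general, the last sum is at most the multinomial Shtarkov sum, which is $O_K(m^{(K-1)/2})$ (Xie and Barron, 2000).

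**Theorem 3.** *Fix any topic model and any $\hat f$ satisfying (2). Put $B=(S/\varepsilon)^{1/3}$ and $\hat g=\min\{\hat f/(1-\hat f),\,B-1\}$. Draw $l_1,\dots,l_M$ independently from $\mu$, and let $\hat\phi(x)=(\hat g(x,l_i))_{i\le M}$. Then for every $h\in L^2$,*
$$\mathbb E_{l_{1:M}}\operatorname{err}_m(\hat\phi,h)\le\|h\|\Big(2\sqrt{S/M}+5\,(S^2\varepsilon)^{1/6}\Big).$$

On a fixed well-conditioned model, the earlier bound decays faster in $\varepsilon$. Among bounds that depend on the model only through $S$, however, Theorem 3 is optimal up to constants.

**Proposition 1.** *Let $K\ge3$, $m,M\ge1$ and $\varepsilon\in(0,1]$. Each of the following holds for some single topic model with $K$ topics and some $h$ with $\|h\|=1$.*

*(a) Even with $\hat f=f^\star$, we have $\mathbb E\operatorname{err}_m(\hat\phi,h)\ge\frac14\min\{1,\sqrt{K/M}\}$.*

*(b) For some $\hat f$ satisfying (2), every predictor of $\eta_h(x)$ that is a function of $\hat f(x,\cdot)$ has mean absolute error at least $\frac14\min\{1,(K^2\varepsilon)^{1/6}\}$.*

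The proofs are in Appendices A.3 and A.4.

## 6 Discussion

The landmarks that represent polynomials of degree $O(\sqrt{mr})$ represent every posterior mean to constant accuracy, and past that length the error falls like a Gaussian tail. Anchor words, independence of the topics and smoothness of the target play no part in this.

Our result for short landmarks is about expressivity and does not bound the norm of $\theta$. Our robustness result uses landmarks as long as the documents. We leave open how small the contrastive loss must be for landmarks of intermediate length.

## References

- M. Baran (1992). Plurisubharmonic extremal functions and complex foliations for the complement of convex sets in $\mathbb R^n$. *Michigan Math. J.* 39.
- Z. Błocki (2013). Suita conjecture and the Ohsawa–Takegoshi extension theorem. *Invent. Math.* 193.
- P. Borwein and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities.* Springer.
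- D. Johnson, A. El Hanchi and C. Maddison (2023). Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR.*
- Y. Li, Z. Zhang, Y. Ying and D.-X. Zhou (2026). Approximation in contrastive representation learning. arXiv:2610.15388.
- Z. Luo, S. Wu, C. Weng, M. Zhou and R. Ge (2023). Understanding the robustness of self-supervised learning through topic modeling. *ICLR.* arXiv:2203.03539.
- Y. Ma, Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- B. Magnússon, R. Sigurðsson and B. Snorrason (2023). Polynomials with exponents in compact convex sets and associated weighted extremal functions: the Bernstein–Walsh–Siciak theorem. arXiv:2306.02486.
- T. Ohsawa and K. Takegoshi (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195.
- D. Newman and T. Rivlin (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.* 14.
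- A. Pinkus (1985). *n-Widths in Approximation Theory.* Springer.
- J. Siciak (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS* 105.
- T. Strohmer and R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15.
- C. Tosh, A. Krishnamurthy and D. Hsu (2020). Contrastive estimation reveals topic posterior information to linear models. arXiv:2003.02234; *JMLR* 22(281), 2021.
- C. Tosh, A. Krishnamurthy and D. Hsu (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT.* arXiv:2008.10150.
- R. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML.*
- Q. Xie and A. Barron (2000). Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inform. Theory* 46.
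- R. Zhai, B. Liu, A. Risteski, Z. Kolter and P. Ravikumar (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR.*

## Appendix A Proofs

### A.1 Proof of the approximation lemma

We abbreviate plurisubharmonic to psh. We use the theorem of Ohsawa and Takegoshi (1987) with the sharp constant of Błocki (2013, Theorem 1), specialized to a disc.

**Extension theorem.** *Let $R>1$, let $\Omega\subset\mathbb C^{r-1}\times\{|z_r|<R\}$ be a bounded pseudoconvex domain, and let $\varphi$ be psh on $\Omega$. Let $u$ be holomorphic on $\Omega'=\Omega\cap\{z_r=1\}$, with $\int_{\Omega'}|u|^2e^{-\varphi}<\infty$. Then $u$ has a holomorphic extension $F$ to $\Omega$ with*
$$\int_\Omega|F|^2e^{-\varphi}\le\pi\,(R-1/R)^2\int_{\Omega'}|u|^2e^{-\varphi}.$$

Lemma 2 is trivial if $r=1$ or $d\ge m$, so assume otherwise. Put
$$k=\lceil24m/d\rceil,\qquad\tau=6/k,\qquad\text{so that}\qquad\frac{6d}{25m}\le\tau\le\frac d{4m}<\frac14. \tag{3}$$

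Let $Z\subset\mathbb C^V$ be the complex span of the columns of $O$, and let $\sigma(z)=\sum_vz_v$. Put $Z_0=Z\cap\{\sigma=0\}$ and $H=Z\cap\{\sigma=1\}$. Fix linear coordinates on $Z$ whose last coordinate is $\sigma$. Volumes on $Z$, $Z_0$ and $H$ refer to these coordinates, while $\|\cdot\|$ denotes the Euclidean norm of $\mathbb C^V$ in this subsection.

Let $\nu$ be the law of $p=Ow\in H$. We view $u$ as the polynomial $u(z)=\sum_x\chi(x)\prod_iz_{x_i}$, so that $|u(z)|\le\|z\|_1^m$.

**Square-root coordinates.** A *root* of $z\in\mathbb C^V$ is a vector $s$ with $s_v^2=z_v$ for all $v$. For the bilinear dot product, $s\cdot s=\sigma(z)$. Also $\|s\|^2=\|z\|_1$.

For $y\in H$, choose a root with $\operatorname{Re}s\ge0$ coordinatewise. Since $s\cdot s=1$, we can write
$$s=a\cosh t+ib\sinh t,$$
where $a,b$ are real and orthonormal, $a=a(y)$ has nonnegative entries, and $t=t(y)\ge0$. Then $\|y\|_1=\cosh2t$. Define $H_\rho=\{y\in H:2t(y)<\rho\}$. We have
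$$|u|^2\le\cosh^{2m}\tau\le e^{m\tau^2}\quad\text{on }H_\tau. \tag{4}$$

We will use the following fact twice. Suppose $\Phi\ge0$ is continuous on $\mathbb C^V$, invariant under sign changes of the coordinates, and $\log\Phi$ is psh. Then $\log\Phi(s)$, with $s$ a root of $z$, is a psh function of $z$. Away from the coordinate hyperplanes this holds because roots can locally be chosen holomorphically. The hyperplanes are removable for psh functions that are locally bounded above, and by continuity the extension is the given function.

For the first application, let
$$\Lambda(z)=\|z\|_1+\sqrt{\|z\|_1^2-|\sigma(z)|^2}.$$
This is a homogeneous form of the extremal function of the simplex (Baran, 1992). It equals the squared nuclear norm of the $V\times2$ matrix $[\operatorname{Re}s,\operatorname{Im}s]$. That nuclear norm is a complex norm in $s$, so $\log\Lambda$ is psh. Hence
$$\Omega=\{z\in Z:\Lambda(z)<e^\tau\}$$
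is a bounded, balanced, pseudoconvex domain on which $|\sigma|<e^\tau$. On $H$ we have $\Lambda=e^{2t}$, so $\Omega\cap H=H_\tau$.

**Smoothing the prior.** For a probability vector $p\in H$, define
$$J_p(\xi)=\sum_v\frac{|\xi_v|^2}{p_v+|\xi_v|},\qquad N_p=\{\xi\in Z_0:J_p(\xi)\le k^{-2}\},$$
with $0/0=0$. The sets $N_p$ are uniformly bounded, contain the $\ell_1$ ball of radius $k^{-2}$ in $Z_0$, and are invariant under multiplication by unit complex numbers.

For $\beta\ge1$ we have $J_p(\xi/\beta)\le J_p(\xi)/\beta$. So $\{k\sqrt{J_p}\le\beta\}$ lies in $\beta^2N_p$, which has volume $\beta^{4(r-1)}|N_p|$. Integrating over level sets gives
$$\int_{Z_0}\big(1+k\sqrt{J_p}\big)^{-4r}\le|N_p|\int_1^\infty4r\,\beta^{-5}\,d\beta=r|N_p|. \tag{5}$$

Let $y=p+\xi\in H$ have root $s$ as above. Since $\operatorname{Re}s_v\ge0$, the number $|s_v+\sqrt{p_v}|^2$ lies between $|y_v|+p_v$ and $2(|y_v|+p_v)$. In turn, $|y_v|+p_v$ is within a factor of two of $p_v+|\xi_v|$. As $(s_v-\sqrt{p_v})(s_v+\sqrt{p_v})=\xi_v$, we obtain
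$$\tfrac14J_p(\xi)\le\|s-\sqrt p\|^2\le2J_p(\xi). \tag{6}$$

For a real unit vector $c$, let $|c|$ be its coordinatewise absolute value. Define the positive continuous function
$$\omega(c)=\int\frac{\big(1+k\,\big\||c|-\sqrt p\big\|\big)^{-4r}}{|N_p|}\,d\nu(p).$$

If $y\in p+N_p$, then (6) gives $\|s-\sqrt p\|\le\sqrt2/k$. Taking imaginary parts, $t\le\sinh t\le\sqrt2/k$, so $y\in H_{\tau/2}$. Taking real parts and projecting onto the unit ball, $\|a-\sqrt p\|\le\sqrt2/k$. By circular symmetry, every holomorphic polynomial $Q$ has average $Q(p)$ on $p+N_p$. Therefore
$$\int|Q|^2d\nu\le\int\frac1{|N_p|}\int_{p+N_p}|Q(y)|^2\,dy\,d\nu(p)\le3^{4r}\int_{H_{\tau/2}}|Q(y)|^2\,\omega(a(y))\,dy. \tag{7}$$

If $y\in H_\tau$, then $\|s-a\|\le e^t-1\le6/k$. By (6), $1+k\sqrt{J_p(y-p)}\le13\,(1+k\|a-\sqrt p\|)$ for every $p$. Together with (5), this yields
$$\int_{H_\tau}\omega(a(y))\,dy\le r\,13^{4r}. \tag{8}$$

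**A plurisubharmonic weight.** We now replace $\omega$ by a comparable weight to which the extension theorem applies. Let $U$ be the normalized Chebyshev polynomial defined by $U(\cos\gamma)=\sin(k\gamma)/(k\sin\gamma)$. It has degree $k-1$ and the parity of $k-1$. So
$$P_c(s)=(s\cdot s)^{(k-1)/2}\,U\Big(\frac{c\cdot s}{\sqrt{s\cdot s}}\Big)$$
is a homogeneous polynomial in $s$ of degree $k-1$. For $z$ with root $s$, put
$$W(z)=\max_{c\in\mathbb R^V,\ \|c\|=1}\frac{|P_c(s)|^{4r}}{\omega(c)}.$$

The right side is continuous in $s$. It is invariant under sign changes, since these can be absorbed into $c$. Its logarithm is an upper semicontinuous supremum of psh functions. By the fact above, $\log W$ is psh. Moreover, $W(\zeta z)=|\zeta|^{2r(k-1)}W(z)$ for $\zeta\in\mathbb C$.

For $y\in H$, the choice $c=a$ gives $P_a(s)=U(\cosh t)\ge1$. Hence
$$1/W(y)\le\omega(a(y))\quad\text{on }H. \tag{9}$$

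For the reverse inequality, let $y\in H_{\tau/2}$, so that $kt<3/2$ and $k\sinh t\le2$. Fix a real unit vector $c$. The number $c\cdot s$ lies in the filled ellipse with semi-axes $\cosh t$ and $\sinh t$. It therefore equals $\cos\gamma$ for some $\gamma$ with $|\operatorname{Im}\gamma|\le t$. Since $U(\cos\gamma)$ is an average of terms $e^{ij\gamma}$ with $|j|<k$, and $|\sin k\gamma|\le e^{kt}$,
$$|P_c(s)|\le e^{3/2},\qquad k|\sin\gamma|\,|P_c(s)|\le e^{3/2}.$$

Next, $|\sin\gamma|^2\ge1-|c\cdot s|^2\ge1-(c\cdot a)^2-\sinh^2t$, and so
$$\big\||c|-a\big\|\le\sqrt{2-2(c\cdot a)^2}\le\sqrt2\,(|\sin\gamma|+\sinh t).$$
It follows that $(1+k\||c|-a\|)\,|P_c(s)|\le e^{3/2}(1+3\sqrt2)\le24$. The triangle inequality gives $\omega(a)\le(1+k\||c|-a\|)^{4r}\omega(c)$. Maximizing over $c$,
$$\omega(a(y))\le24^{4r}/W(y)\quad\text{on }H_{\tau/2}. \tag{10}$$

**Extension and truncation.** By (4), (8) and (9),
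$$I:=\int_{H_\tau}|u|^2/W\le r\,13^{4r}e^{m\tau^2}.$$
The extension theorem with $\varphi=\log W$ and $R=e^\tau$ gives a holomorphic $F$ on $\Omega$ with $F=u$ on $H_\tau$ and
$$\int_\Omega|F|^2/W\le4\pi I\sinh^2\tau.$$
Since $\Omega$ is balanced, $F=\sum_{n\ge0}Q_n$ on $\Omega$, where $Q_n$ is a homogeneous polynomial of degree $n$.

Write $\|Q\|_*^2=\int_{H_{\tau/2}}|Q|^2/W$ and $j_n=n-r(k-2)$. The points $z=\zeta y$ with $y\in H_{\tau/2}$ and $0<|\zeta|<e^{\tau/2}$ lie in $\Omega$. This parametrization is injective and has real Jacobian $|\zeta|^{2(r-1)}$. Parseval's identity on circles and the homogeneity of $W$ give
$$\sum_n\|Q_n\|_*^2\int_{|\zeta|<e^{\tau/2}}|\zeta|^{2j_n-2}\,dA(\zeta)\le4\pi I\sinh^2\tau.$$
If $j_n\le0$, the integral diverges, which forces $\|Q_n\|_*=0$. Otherwise it equals $\pi e^{\tau j_n}/j_n$.

Let $q=\sum_{n\le d}Q_n$. Then $u-q=\sum_{n>d}Q_n$ on $H_{\tau/2}$. By the triangle and Cauchy–Schwarz inequalities,
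$$\begin{aligned}\|u-q\|_*^2&\le4I\sinh^2\tau\sum_{j\ge\max\{1,\,d-rk\}}je^{-\tau j}\\&\le4I\sinh^2\tau\cdot e^{-\tau(d-rk)/2}\sum_{j\ge1}je^{-\tau j/2}\\&=I\,\frac{\sinh^2\tau}{\sinh^2(\tau/4)}\,e^{3r-\tau d/2}\ \le\ 25\,I\,e^{3r-\tau d/2}.\end{aligned}$$

**Conclusion.** Apply (7) and (10) to $Q=u-q$. Since $r\ge2$,
$$\int|u-q|^2d\nu\le25r\,(3\cdot24\cdot13)^{4r}e^{3r}e^{m\tau^2-\tau d/2}\le e^{34r}e^{m\tau^2-\tau d/2}.$$
By (3), $m\tau^2-\tau d/2\le-\tau d/4\le-d^2/(20m)$. The real part of $q(Ow)$ belongs to $\mathcal P_d$, and taking square roots proves Lemma 2. ∎

### A.2 Proof of the lower bounds

We begin with a form of the classical extreme point argument for widths of the cube (see Pinkus, 1985).

**Lemma 3.** *Let the prior be uniform on $N$ points. Suppose there is a linear map $h\mapsto D_h$ from targets to functions of $m$-word documents such that, whenever $|h|\le1$,*
$$|D_h|\le\Gamma\qquad\text{and}\qquad\big|\mathbb E[D_h(x)\mid w]-h(w)\big|\le1/4.$$
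*Then every embedding $\phi$ of dimension $M\le N/2$ has $\operatorname{err}_m(\phi,h)\ge1/(4\Gamma)$ for some $|h|\le1$.*

*Proof.* Let $h$ be a vertex of the polytope $\{h\in[-1,1]^N:\mathbb E[D_h(x)\phi(x)]=0\}$. At least $N-M$ of its coordinates are $\pm1$. For every $\theta$,
$$\Gamma\,\mathbb E|\eta_h-\theta^\top\phi|\ge\mathbb E[D_h\eta_h]=\mathbb E[D_h(x)h(w)]\ge\|h\|^2-\tfrac14\ge\tfrac14.\qquad∎$$

*Proof of Theorem 2.* Take $O=I_r$ and fix $1\le n\le r-1$. We use priors on the first $n+1$ topics, parametrized by $t=(w_1,\dots,w_n)$.

**A packing.** Let $\rho=16\sqrt{n/m}$. Take the uniform prior on a maximal subset of $\{t\ge0:\sum_it_i\le1\}$ that is $\rho$-separated in $\ell_1$. Comparing volumes,
$$N\ge(2\rho)^{-n}=\big(\sqrt{mn}/(32n)\big)^n.$$
The empirical word frequencies satisfy $\mathbb E\|\hat t-t\|_1\le\sqrt{n/m}$. By Markov's inequality, the support point nearest to $\hat t$ is the true one with probability at least $7/8$. Evaluating $h$ at that point gives a map $D_h$ as in Lemma 3, with $\Gamma=1$.

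**A grid.** Let $L=\min\{m,\log(1/\delta)\}$ and $q=\lceil\sqrt{mL}/(8\pi n)\rceil$. Take the uniform prior on $G=\{0,\frac1{qn},\dots,\frac{q-1}{qn}\}^n$, so that
$$N=q^n\ge\big(\sqrt{mL}/(32n)\big)^n.$$
We verify the hypothesis of Lemma 3 with $\Gamma=\delta^{-1/2}$. This is trivial if $q=1$, so assume $q\ge2$, which implies $m>8\pi$.

Interpolate $h$ with Fejér kernels:
$$F_h(t)=\sum_{t'\in G}h(t')\prod_{i=1}^n\Big(\frac{\sin(\pi qn(t_i-t_i'))}{q\sin(\pi n(t_i-t_i'))}\Big)^2.$$
The products are nonnegative and sum to one. Thus $|F_h|\le1$ when $|h|\le1$, and $F_h=h$ on $G$. In each variable, $F_h$ is a trigonometric polynomial with frequencies at most $A=2\pi n(q-1)\le\sqrt{mL}/4$.

The Bernstein–Szegő inequality states that $F'^2+A^2F^2\le A^2\|F\|_\infty^2$ for real trigonometric polynomials with frequencies at most $A$ (Borwein and Erdélyi, 1995, Section 5.1). Hence each operator $1+\frac4m\partial_i$ increases the supremum norm on this class by a factor of at most $\sqrt{1+L/m}\le\sqrt2$.

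Set $\partial_{n+1}=0$, continue the document to an infinite sequence of words, and let $T\sim\operatorname{Poisson}(m/4)$ be independent. Define
$$Y=\Big[\prod_{i=1}^T\Big(1+\frac4m\partial_{x_i}\Big)F_h\Big](0),\qquad D_h(x)=\mathbb E_T\big[Y\,\mathbf 1\{T\le m\}\big].$$
Then $\mathbb E[Y\mid w]=F_h(t)$. By linearity it suffices to check this for an exponential $e^{i\xi\cdot t}$, where it reads $\mathbb E(1+4i\,\xi\cdot t/m)^T=e^{i\xi\cdot t}$.

The function $D_h$ depends only on the first $m$ words, and $|D_h|\le e^{L/2}\le\delta^{-1/2}$. Its bias is at most
$$\mathbb E\big[2^{T/2}\mathbf 1\{T>m\}\big]\le2^{-m}\,\mathbb E\,2^{3T/2}=2^{-m}e^{(2\sqrt2-1)m/4}\le e^{-m/5}\le\tfrac14.$$

**Dimension.** In both constructions $1/(4\Gamma)>\delta$, because $\delta<1/16$. Put $b_n=\max\{\sqrt{mn},\sqrt{mL}\}$. By Lemma 3, in one of the two models every accurate embedding has dimension
$$M>\tfrac12\big(b_n/(32n)\big)^n\ge\big(b_n/(64n)\big)^n. \tag{11}$$
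For $n=r-1$ we have $d_\star^2\le m(2n+L)\le3b_n^2$, so $b_n\ge d_\star/2$. This proves (a).

**Length.** By (1), the features of landmarks of length at most $d$ span a space of dimension at most $\binom{n+d}{n}\le(e(n+d)/n)^n$. If they are accurate, (11) gives
$$d>b_n/175-n.$$

If $r-1\le d_\star/700$, take $n=r-1$ to get $d>d_\star/700$. Otherwise take $n=\lfloor d_\star/700^2\rfloor\le r-1$. If this $n$ is positive, then $m\ge d_\star$ gives $b_n\ge700n$, so $d>3n\ge d_\star/700^2$. If it is zero, then $d\ge1>d_\star/700^2$ in any model. This proves (b). ∎

### A.3 Error analysis

We prove Theorem 3. Write $g=g^\star$ and $\Delta(l)=\mathbb E_{x\sim\mu}|\hat g(x,l)-g(x,l)|$, and let $\bar\Delta=\mathbb E_{l\sim\mu}\Delta(l)$.

**Constructing the predictor.** We run a randomized Kaczmarz iteration (cf. Strohmer and Vershynin, 2009), damped so that it relies less on landmarks whose features are inaccurate. Put $\kappa(l)=g(l,l)+M\Delta(l)$ and $\kappa_i=\kappa(l_i)$. Starting from $h_1=h$, define
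$$a_i=\langle h_i,\psi_{l_i}\rangle/\kappa_i,\qquad h_{i+1}=h_i-a_i\psi_{l_i}.$$

Since $\|\psi_{l_i}\|^2\le\kappa_i$, we have $\|h_{i+1}\|^2\le\|h_i\|^2-a_i^2\kappa_i$. Therefore $\sum_ia_i^2\kappa_i\le\|h\|^2$. Let $X=\frac1M\sum_{i=1}^M|a_i|\kappa_i$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb EX\le\frac{\|h\|}M\,\mathbb E\sqrt{\textstyle\sum_i\kappa_i}\le\|h\|\sqrt{S/M+\bar\Delta}.$$

By (1), $\eta_h(x)=\langle h_i,\psi_x\rangle+\sum_{j<i}a_jg(x,l_j)$ for each $i\le M$. Using the predictor $\sum_{j<i}a_j\hat g(x,l_j)$ and the bound $\Delta(l_j)\le\kappa_j/M$, we get
$$\operatorname{err}_m(\hat\phi,h)\le\mathbb E_x|\langle h_i,\psi_x\rangle|+X.$$
As $l_i$ is independent of $h_i$, the first term has expectation $\mathbb E|a_i|\kappa_i$. Averaging over $i$ gives
$$\mathbb E\operatorname{err}_m(\hat\phi,h)\le2\,\mathbb EX\le2\|h\|\sqrt{S/M+\bar\Delta}. \tag{12}$$

**Analysis of $\bar\Delta$.** Expectations in this step are under $\mu\otimes\mu$. The operator on $L^2(\mu)$ with kernel $g$ is Markov and, by (1), positive semidefinite. Its eigenvalues therefore lie in $[0,1]$, so $\mathbb Eg^2$ is at most its trace, which is at most $S$. Since $\mathbb Eg=1$, we obtain $S\ge1$ and $\mathbb E(1+g)^2\le4S$.

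Put $\alpha=\min\{1+g,B\}$, $\beta=1+\hat g$ and $\gamma=|1/\alpha-1/\beta|$. We have $1/\alpha=\max\{1-f^\star,1/B\}$, and the same formula relates $\beta$ to $\hat f$. Hence $\gamma\le|\hat f-f^\star|$. Pairs from $\mathcal D_c$ have density $(1+g)/2$, so (2) gives $\mathbb E\alpha\gamma^2\le2\varepsilon$. Next,
$$|\alpha-\beta|=\alpha\beta\gamma\le\alpha\gamma(\alpha+|\alpha-\beta|)=\alpha^2\gamma+\alpha^2\beta\gamma^2.$$

We also have $0\le1+g-\alpha\le(1+g)^2/(4B)$, as well as $\mathbb E\alpha^3\le4BS$ and $\alpha\beta\le B^2$. By Cauchy–Schwarz,
$$\bar\Delta\le\frac SB+\sqrt{8BS\varepsilon}+2B^2\varepsilon=(1+\sqrt2)^2(S^2\varepsilon)^{1/3}.$$
Substituting into (12) proves the theorem. ∎

### A.4 Tightness of the error bound

*Proof of Proposition 1(a).* Let topic $k$ emit only word $k$. Give each of the first $K-1$ topics probability $\rho=\min\{1/K,1/(2M)\}$. Let $h=((K-1)\rho)^{-1/2}$ on these topics and $h=0$ on the last.

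Each of the first $K-1$ topics is absent from the landmarks with probability $(1-\rho)^M\ge1/2$, in which case its document embeds to zero. The expected error is thus at least $\frac12\sqrt{(K-1)\rho}\ge\frac14\min\{1,\sqrt{K/M}\}$. ∎

*Proof of Proposition 1(b).* Let $J=\lfloor(K-1)/2\rfloor\ge K/4$ and $\rho=\min\{1/J,(4\varepsilon/J)^{1/3}\}$. Form $J$ pairs of topics, giving each topic probability $\rho/2$. Pair $j$ has two private words $a_j,b_j$. Its first topic emits only $a_j$. Its second emits $a_j$ with probability $2^{-1/m}$ and $b_j$ otherwise. The remaining topics emit one further word and carry the remaining mass.

Let $h$ equal $-(J\rho)^{-1/2}$ on first topics, $(J\rho)^{-1/2}$ on second topics, and zero elsewhere. Within pair $j$, the all-$a_j$ document has probability $3\rho/4$ and posterior mean $-\frac13(J\rho)^{-1/2}$. The other documents have total probability $\rho/4$ and posterior mean $(J\rho)^{-1/2}$.

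On two documents from the same pair, $g^\star$ takes one of the values $\frac{10}{9\rho},\frac2{3\rho},\frac2\rho$. Let $\hat f$ have odds $1/\rho$ there, and let it equal $f^\star$ elsewhere. On each modified block, $|\hat f-f^\star|\le|\rho-1/g^\star|\le\rho/2$, and the block has mass at most $\rho$ under $\mathcal D_c$. So the excess loss is at most $J\rho^3/4\le\varepsilon$.

The function $\hat f(x,\cdot)$ is the same for all documents $x$ from a given pair. A constant prediction on a pair contributes at least $\frac\rho3(J\rho)^{-1/2}$ to the error. The total is at least $\frac13\sqrt{J\rho}\ge\frac14\min\{1,(K^2\varepsilon)^{1/6}\}$. ∎

### A.5 A calculation about squared error

Take $O=I_2$ and $\rho=2^{-m}$. Let $w_1=1$ with probability $\rho$, and otherwise let $w_1$ be uniform on $[0,1/4]$. Put $h=\rho^{-1/2}\mathbf 1\{w_1=1\}$, so that $\|h\|=1$.

A linear predictor using landmarks of length at most $d\le m$ equals $\eta_q$ for a polynomial $q(w_1)$ of degree at most $d$. Expanding in Legendre polynomials on $[0,1/4]$ shows that the monomial coefficients of $q$ have absolute sum at most $C^d\|q\|$, for an absolute constant $C$.

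Replace $w_1^j$ by the indicator that the first $j$ words all equal $1$. This gives an unbiased estimator $D$ of $q$ with $|D|\le C^d\|q\|$. From $\|q\|^2=\mathbb E[D\eta_q]$ we obtain $\sup_{[0,1]}|q|\le C^{2d}(\mathbb E\eta_q^2)^{1/2}$. If $\mathbb E(\eta_q-\eta_h)^2\le1$, it follows that $|\eta_q|\le2C^{2d}$ everywhere.

The all-ones document has probability between $\rho$ and $2\rho$, and there $\eta_h\ge\rho^{-1/2}/2$. Hence the mean squared error is at least $1/16$ unless $2C^{2d}\ge2^{m/2}/4$, which forces $d=\Omega(m)$.
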